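# Size and limit law of the magnetization for the balanced perceptron

Claude

*Autonomous unpublished manuscript*

**Taille et loi limite de la magnétisation pour le perceptron équilibré**

**Abstract:** We consider the Ising perceptron with Gaussian patterns and a potential $u$ which is bounded above, is not even, and satisfies $\mathbf E[\xi e^{u(\xi)}]=0$ for a standard Gaussian $\xi$. The usual limit $\tanh(r^{1/2}z)$ of the magnetization is then zero. Let $p$ be the index of the first nonzero odd Hermite coefficient of $e^u$. At every positive density below the condensation threshold, we show that the magnetizations have order $N^{-(p-1)/4}$ and are asymptotically independent Gaussian variables. We also give a closed formula for the whole vector, whose relative error tends to zero in probability. For bounded $u$, the threshold cannot be improved.

**Résumé:** Nous étudions le perceptron d'Ising à motifs gaussiens, pour un potentiel $u$ majoré, non pair, tel que $\mathbf E[\xi e^{u(\xi)}]=0$. Sous le seuil de condensation, les magnétisations sont d'ordre $N^{-(p-1)/4}$, où $p$ est le premier indice de Hermite impair de $e^u$. Elles sont asymptotiquement gaussiennes, indépendantes, et approchées en probabilité par une formule explicite.

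**Keywords:** spin glasses, perceptron model, magnetization, Hermite expansion.

## 1 Introduction

The perceptron model weighs a configuration $\sigma\in\Sigma_N=\{-1,1\}^N$ according to its response to $M$ random patterns. The patterns are $x_k=N^{-1/2}(g_{1,k},\dots,g_{N,k})$, where the $g_{i,k}$ are independent standard Gaussian variables, and
$$-H_{N,M}(\sigma)=\sum_{k\le M}u(x_k\cdot\sigma),\qquad Z_{N,M}=\sum_{\sigma\in\Sigma_N}e^{-H_{N,M}(\sigma)}.$$
We allow $u=-\infty$, so hard constraints are included. We write $\langle\cdot\rangle$ for the Gibbs average (the uniform average if $Z_{N,M}=0$), and $\mathbf m=(\langle\sigma_i\rangle)_{i\le N}$.

Building on Talagrand's work [12], Márquez-Carreras, Rovira and Tindel [10] proved that, for smooth bounded $u$ and small $M/N$, finitely many magnetizations are close to $\tanh(r^{1/2}z_i)$, with independent standard Gaussian $z_i$. The constant $r$ solves the replica symmetric equations. These equations admit the solution $r=0$ exactly when
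$$\mathbf E[\xi e^{u(\xi)}]=0,\tag{1}$$
where $\xi$ is standard Gaussian. We then call $u$ *balanced*. The last step of the proof in [10] uses $r>0$, and for $r=0$ the statement only says that $\langle\sigma_i\rangle$ tends to zero.

If $u$ is even, the magnetization vanishes identically. But (1) is much weaker than evenness. For any integrable $e^{u_0}$, choose the bias $\theta$ so as to maximize the expected partition function of $u=u_0(\cdot-\theta)$. The first order condition is (1). Thus an asymmetric window, once optimally placed, is balanced. We ask how large the magnetization of such a system is, what its law is, and which feature of the patterns produces it.

Let $\mathrm{He}_n$ be the monic Hermite polynomials, and set
$$U=\frac{e^u}{\mathbf Ee^{u(\xi)}},\qquad a_n=\mathbf E[U(\xi)\mathrm{He}_n(\xi)],\qquad b=a_2>-1,\qquad L=\frac{Z_{N,M}}{\mathbf EZ_{N,M}}.$$
The condensation threshold is
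$$\alpha_c=\sup\{\alpha\ge0:\ \mathbf E[L\log L]=o(N)\text{ for }M=\lfloor\alpha N\rfloor\}.$$

**Theorem 1.1** *Assume that $u$ satisfies:*

**(H1)** *$u:\mathbb R\to[-\infty,\infty)$ is measurable, bounded above and independent of $N$, and $\mathbf Ee^{u(\xi)}>0$.*

**(H2)** *$a_1=0$, and $U$ is not almost everywhere even.*

*Let $p=2j+1\ge3$ be the smallest odd integer with $a_p\ne0$. Then $0<\alpha_c<\infty$. If $M/N\to\alpha\in(0,\alpha_c)$, then $\lambda:=\alpha b^2<1$, and the following limits hold in probability.*

*1. There is a standard Gaussian vector $\mathbf z\in\mathbb R^N$, which is a function of the patterns, such that*
$$\frac1N\sum_{i\le N}\Big(N^{j/2}\langle\sigma_i\rangle-v^{1/2}z_i\Big)^2\to0,\qquad\text{where }v=\frac{\alpha\,a_p^2}{2^j\,j!\,(1-\lambda)^{j+1}}.$$
*Moreover $N^{j/2}\langle\sigma_i\rangle-v^{1/2}z_i\to0$ for each fixed $i$.*

*2. Set*
$$K=\Big((1+b)\big(1+\tfrac MNb\big)I-b\sum_{k\le M}x_kx_k^{T}\Big)^{-1},\qquad \delta_k=\frac{x_k\cdot Kx_k-1}{1+b},\qquad s=\frac2{N(1-\lambda)},$$
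*and*
$$\hat{\mathbf m}=\frac{a_p\,s^{j/2}}{2^j\,j!}\sum_{k\le M}\mathrm{He}_j\Big(\frac{\delta_k}{s^{1/2}}\Big)Kx_k,\tag{2}$$
*with $\hat{\mathbf m}=0$ if the inverse does not exist. Then $|\mathbf m-\hat{\mathbf m}|/|\mathbf m|\to0$.*

The magnetization is therefore created by the fluctuations of the leverage scores $x_k\cdot Kx_k$. When $b=0$, formula (2) is a Hebb rule in which each pattern is weighted by a polynomial in its squared length.

Every $j\ge1$ occurs, even for smooth bounded $u$. Indeed $\mathbf E[\mathrm{He}_{2i+1}(\xi)\sin l\xi]=(-1)^il^{2i+1}e^{-l^2/2}$, so one can take $e^{u(x)}=1+\sum_{l=1}^{j+1}c_l\sin lx$ with small $c_l$ solving a Vandermonde system.

For bounded $u$, the range of densities in Theorem 1.1 is optimal. Let $\langle\cdot\rangle_k$ be the Gibbs average for the first $k$ patterns.

**Theorem 1.2** *Assume (H1), (H2) and that $u$ is bounded, and let $M=\lfloor\alpha N\rfloor$. If $0<\alpha<\alpha_c$, then both*
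$$-\frac1N\mathbf E\log L\qquad\text{and}\qquad\frac1N\sum_{k\le M}\mathbf E\langle\sigma_1\rangle_k^2$$
*tend to zero. If $\alpha>\alpha_c$, both have a positive upper limit.*

We now compare these statements with earlier work. The free energy at small density was obtained for general activations in [3]. Product approximations of the spin marginals were proved in [13]; when $r=0$ their main term is the uniform measure.

For even $u$, the lognormal limit of $L$ is due to Abbe, Li and Sly [1] in the case of an interval, and to Du, Gong, Huang and Li [6] throughout a second moment regime. The comparison with a spherical Hopfield model in [6] has the same principle as our Section 5. These models have no magnetization.

The closest result we know is that of Huang, Montanari and Pham [7]. For spherical mixed spin glasses, they compute the contribution of order $N^{-1/2}$ of the cubic couplings to the magnetization, which is an analogue of (2) for $p=3$. For $b=0$, formula (2) is a version of the partial trace estimator of [4], whose dependence on the lengths of the patterns is explained in [9]. Those papers use it as an algorithm, whereas we show that it is the Gibbs mean.

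The main difficulty is a cancellation. We have $|\mathbf m|^2/N=\langle R_{1,2}\rangle$, where $R_{1,2}$ is the overlap of two replicas. The overlap has size $N^{-1/2}$, while its mean has size $N^{-j}$. We do not assume that $\mathbf EL^2$ is bounded, and the usual truncations of the second moment do not respect this cancellation. We reveal the patterns one at a time, as in [11], stop when the overlaps cease to be small, and use only positive definite kernels. We then compare the system with a spherical one, in which an exact integration by parts produces the Hermite recursion.

Our limits hold in probability, and we do not obtain $L^2$ rates like those of [10]. We treat neither $\alpha=\alpha_c$ nor non-Gaussian patterns.

Section 2 collects classical facts. Section 3 shows that overlaps are small below $\alpha_c$, and Section 4 contains the stopped second moment estimate. The magnetization is expanded in Section 5 and the expansion is summed in Section 6. The theorems are proved in Sections 7 and 8. Throughout, (H1) and (H2) are in force, $N$ is large, and $c,C$ are positive constants independent of $N$. A quantity is *negligible* if it is $O(N^{-a})$ for every $a$.

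## 2 Preliminary results

Fix $B$ with $U\le B$. Let $\mathrm{Av}$ denote a uniform average, and set
$$W_k(\sigma)=\prod_{l\le k}U(x_l\cdot\sigma),\qquad L_k=\mathrm{Av}_\sigma W_k(\sigma),\qquad\mathbf L=\mathrm{Av}_\sigma\,\sigma W_M(\sigma).$$
Thus $L=L_M$, and $\mathbf m=\mathbf L/L$ when $L>0$.

**Hermite polynomials.** If $\xi_1,\dots,\xi_n$ are jointly Gaussian and standard, then $\mathbf E\prod_l\mathrm{He}_{d_l}(\xi_l)$ is a homogeneous polynomial of degree $\frac12\sum d_l$ in their correlations, and is zero if $\sum d_l$ is odd. For two variables with correlation $\rho$, it equals $\mathbf 1_{d_1=d_2}d_1!\rho^{d_1}$ (see [8]). In particular,
$$\phi(\rho):=\mathbf E[U(\xi_1)U(\xi_2)]=\sum_n\frac{a_n^2}{n!}\rho^n=1+\frac{b^2}2\rho^2+O(|\rho|^3).$$
The odd part of $\phi$ is $\phi_o(\rho)=a_p^2\rho^p/p!+O(|\rho|^{p+2})$.

**Overlaps.** Take independent uniform points $\sigma^l$, each on $\Sigma_N$ or on the sphere of radius $N^{1/2}$, and let $R_{l,l'}=\sigma^l\cdot\sigma^{l'}/N$. The variables $N^{1/2}R_{l,l'}$, $l<l'$, converge in law and with all joint moments to independent standard Gaussian variables. A single such overlap $R$ is symmetric and satisfies
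$$\mathbf ER^{2l}\le(2l-1)!!\,N^{-l},\qquad\mathbf Ee^{\beta NR^2/2}\le(1-\beta)^{-1/2}\quad(0\le\beta<1).\tag{3}$$

**Random matrices.** Let $X$ be the $M\times N$ matrix with rows $x_k$, and suppose that $M/N\to\alpha>0$. For $\eta>0$, let $\mathcal E_\eta$ be the event that its $\min(M,N)$ singular values are within $\eta$ of $[\,|1-\sqrt\alpha|,1+\sqrt\alpha\,]$. By [5],
$$\mathbf P(\mathcal E_\eta^c)\le e^{-cN}.\tag{4}$$
Suppose instead that the rows are independent centered Gaussian vectors with covariance $(I+bee^T)/N$, where $|e|=1$, $b>-1$ and $\alpha b^2>1$. Then, by [2], one of these singular values has a square converging to $1+\alpha+\alpha b+1/b$, which lies outside $[(1-\sqrt\alpha)^2,(1+\sqrt\alpha)^2]$.

## 3 Introducing the planted measure

Under $\mathbf P^*$, a configuration $\sigma^*$ is chosen uniformly. Given $\sigma^*$, the patterns are independent, with density $U(x\cdot\sigma^*)$ with respect to their original law. The first $k$ patterns then have joint density $L_k$, and given these patterns, $\sigma^*$ has law $\langle\cdot\rangle_k$. Since $L_k$ is a $\mathbf P$-martingale, $\mathbf E^*\log L_k=\mathbf E[L_k\log L_k]$ is nondecreasing in $k$.

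**Lemma 3.1** *Let $0<\alpha'<\alpha_c$, $M'=\lfloor\alpha'N\rfloor$ and $\gamma>0$. If an event $F$ depends only on the first $M'$ patterns and on independent auxiliary randomness, then*
$$\mathbf P^*(F)\le e^{\gamma N}\mathbf P(F)+e^{-cN^{1/4}}.$$

**Proof:** Write $L'=L_{M'}$. It suffices to bound $\mathbf P^*(L'>e^{\gamma N})$.

Let $L^{(k)}$ be $L'$ with pattern $k$ removed, and let $\Delta_k=\log(L'/L^{(k)})$. Then $\Delta_k\le\log B$, and
$$\mathbf P^*(\Delta_k<-y)=\mathbf E\big[L'\mathbf 1_{\{L'<e^{-y}L^{(k)}\}}\big]\le e^{-y}.$$
Hence $\|\Delta_k\|_q\le Cq$ under $\mathbf P^*$, for all $q\ge2$. The same argument shows that $\log L'$ is integrable.

Let $\mathcal F_k$ be generated by $\sigma^*,x_1,\dots,x_k$. By symmetry, $\mathbf E^*[\log L'|\mathcal F_0]$ is constant, and it is $o(N)$ because $\alpha'<\alpha_c$. By conditional independence, the $k$-th increment of the Doob martingale of $\log L'$ is
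$$\mathbf E^*[\Delta_k|\mathcal F_k]-\mathbf E^*[\Delta_k|\mathcal F_{k-1}].$$
Burkholder's inequality gives $\|\log L'-\mathbf E^*\log L'\|_q\le Cq^2N^{1/2}$. Apply Markov's inequality with $q$ a small multiple of $N^{1/4}$. □

**Lemma 3.2** *We have*
$$\frac1{2\operatorname{Var}U(\xi)}\le\alpha_c\le\min\Big(\frac1{b^2},\ \frac{\log2}{\mathbf E[U(\xi)\log U(\xi)]}\Big).$$

**Proof:** By Jensen's inequality, $\mathbf E^*\log L\le\log\mathbf EL^2=\log\mathbf E\phi(R)^M$. Since $\phi(\rho)\le1+\rho^2\operatorname{Var}U(\xi)$, the lower bound follows from (3). The second upper bound follows from $L\ge2^{-N}W_M(\sigma^*)$.

Suppose now that $\alpha'<\alpha_c$ and $\alpha'b^2>1$, and take $M=\lfloor\alpha'N\rfloor$. Under $\mathbf P^*$, rotate $\sigma^*$ to the first axis. The first column of $X$ is then independent of the others, which keep their original Gaussian law. The law of the singular values depends on this column only through its norm, whose square tends to $\alpha'(1+b)$.

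These singular values can therefore be coupled, up to $o(1)$, with those of the spiked Gaussian matrix of Section 2. So $\mathbf P^*(\mathcal E_\eta^c)\to1$ for small $\eta$. This contradicts (4) and Lemma 3.1. □

From now until Section 8, we assume that $M/N\to\alpha\in(0,\alpha_c)$. In particular $\lambda<1$.

**Proposition 3.3** *For every $\varepsilon>0$,*
$$\max_{k\le M}\mathbf E^*\langle\mathbf 1_{\{|R_{1,2}|>\varepsilon\}}\rangle_k\le Ce^{-cN^{1/4}}.$$

**Proof:** Sample $\hat\sigma$ from $\langle\cdot\rangle_k$ and set $\hat R=\hat\sigma\cdot\sigma^*/N$. The quantity to be bounded equals $\mathbf P^*(|\hat R|>\varepsilon)$. We use fresh patterns to turn $\hat\sigma$ into a test.

Let $\eta=|a_p|\varepsilon^p/4$. Choose a bounded odd function $\psi$ with $\|U\|_2\|\psi-\mathrm{He}_p\|_2\le2\eta$, where the norms are Gaussian. Fix $\alpha'\in(\alpha,\alpha_c)$, let $M'=\lfloor\alpha'N\rfloor$, and set
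$$T=\frac1{M'-M}\sum_{M<l\le M'}\psi(x_l\cdot\hat\sigma).$$
Under $\mathbf P$, given $\hat\sigma$, the summands are independent and centered. Under $\mathbf P^*$, given $(\hat\sigma,\sigma^*)$, they are independent with mean within $2\eta$ of $a_p\hat R^p$. Hoeffding's inequality yields
$$\mathbf P(|T|>\eta)\le e^{-cN},\qquad\mathbf P^*(|\hat R|>\varepsilon,\ |T|\le\eta)\le e^{-cN}.$$
Apply Lemma 3.1 to $\{|T|>\eta\}$ with $\gamma=c/2$. □

## 4 A stopped second moment

Choose $\lambda'\in(\lambda,1)$, $\theta>1$ and $\varepsilon\in(0,1/\theta)$ such that, for large $N$,
$$\phi(\theta\rho)^M\le e^{\lambda'N\rho^2/2}\qquad(0\le\rho\le\varepsilon).\tag{5}$$
Set $\omega=e^{-N^{1/5}}$ and $d=\lceil\log^2N\rceil$, and define
$$\Omega_k=\big\{\langle\mathbf 1_{\{|R_{1,2}|>\varepsilon\}}\rangle_l\le\omega\text{ for all }l\le k\big\},\qquad\Omega=\Omega_M.$$
By Proposition 3.3 and Markov's inequality, $\mathbf P^*(\Omega^c)$ is negligible.

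**Proposition 4.1** *We have*
$$\limsup\mathbf E[\mathbf 1_\Omega L^2]\le(1-\lambda)^{-1/2},\qquad\limsup N^{j-1}\mathbf E[\mathbf 1_\Omega|\mathbf L|^2]\le v(1-\lambda)^{-1/2}.$$

**Proof:** For a bounded function $f$ on $[-1,1]$, set
$$Q_k(f)=\mathrm{Av}_{\sigma^1,\sigma^2}f(R_{1,2})W_k(\sigma^1)W_k(\sigma^2),\qquad\nu_k(f)=\mathbf E[\mathbf 1_{\Omega_k}Q_k(f)].$$
We must estimate $\nu_M(1)$ and $N^j\nu_M(\rho)$.

*Step 1: positivity.* Averaging $Q_{k+1}(f)$ over $x_{k+1}$ gives $Q_k(f\phi)$. Thus $\mathbf EQ_k(f)=\mathbf E[f(R)\phi(R)^k]$. Also,
$$Q_k(\rho^n)=N^{-n}|\mathrm{Av}_\sigma\,\sigma^{\otimes n}W_k(\sigma)|^2\ge0.\tag{6}$$
Since $\Omega_{k+1}\subset\Omega_k$, every power series $f$ with nonnegative summable coefficients satisfies
$$\nu_{k+1}(f)\le\nu_k(f\phi).\tag{7}$$
On $\Omega_k$ we have $Q_k(\mathbf 1_{|\rho|>\varepsilon})\le\omega Q_k(1)$, and hence $Q_k(1)\le2Q_k(\mathbf 1_{|\rho|\le\varepsilon})$. By (3) and (5), $\nu_k(1)\le C$ for all $k\le M$.

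*Step 2: truncation of the degree.* Fix $\iota\in\{0,1\}$, and let $f_k$ be the Taylor polynomial of degree $d$ of $\rho^\iota\phi(\rho)^{M-k}$. Then $f_M=\rho^\iota$, and
$$f_k(1)\le N^df_k(1/N)\le N^d\phi(1/N)^M\le CN^d.$$
The series $e_k=f_{k+1}\phi-f_k$ has no term of degree at most $d$. Its coefficients are nonnegative and bounded by those of $\rho^\iota\phi^{M-k}$. Therefore
$$|e_k(\rho)|\le\theta^{-d}\phi(\theta|\rho|)^{M-k}\quad(|\rho|\le\varepsilon),\qquad|e_k(\rho)|\le CN^d\quad(|\rho|\le1).$$
Together with Step 1, this gives
$$\nu_k(e_k)\le\theta^{-d}\,\mathbf E\big[\phi(\theta|R|)^M\mathbf 1_{|R|\le\varepsilon}\big]+CN^d\omega\,\nu_k(1)\le C\theta^{-d}+CN^d\omega,$$
which is negligible. By (7), $\nu_{k+1}(f_{k+1})\le\nu_k(f_k)+\nu_k(e_k)$. Summing over $k$, we obtain $\nu_M(\rho^\iota)\le\mathbf Ef_0(R)$ up to a negligible term.

*Step 3: evaluation.* The event $|R|>\varepsilon$ contributes at most $CN^de^{-cN}$ to $\mathbf Ef_0(R)$. By the symmetry of $R$, only the even part of $f_0$ matters.

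For $\iota=0$, this even part is at most $\phi(|\rho|)^M$. For $\iota=1$, it is at most
$$\tfrac12\rho\big(\phi(\rho)^M-\phi(-\rho)^M\big)\le M|\rho|\,\phi_o(|\rho|)\,\phi(|\rho|)^M.$$
On $|R|\le\varepsilon$, (3) and (5) provide uniform integrability. The two upper limits are thus bounded by
$$\mathbf Ee^{\lambda\xi^2/2}=(1-\lambda)^{-1/2}\qquad\text{and}\qquad\frac{\alpha a_p^2}{p!}\mathbf E[\xi^{p+1}e^{\lambda\xi^2/2}]=\frac{\alpha a_p^2\,p!!}{p!}(1-\lambda)^{-j-3/2}.$$
Since $p!/p!!=2^jj!$, the result follows. □

## 5 An asymptotic expansion

We now construct polynomials in the patterns which saturate these bounds. Consider the formal power series in $t$
$$h_n(t,x)=\sum_{m\ge0}\frac{t^m}{2^mm!}\mathrm{He}_{n+2m}(x).$$
For $\tau$ uniform on the sphere of radius $N^{1/2}$, set
$$\Phi_{n,k}=h_n(t,x_k\cdot\tau)\prod_{l\le M,\ l\ne k}h_0(t,x_l\cdot\tau),\qquad y_{n,k}=\mathrm{Av}_\tau\Phi_{n,k},\qquad\mathbf y_{n,k}=\mathrm{Av}_\tau\,\tau\Phi_{n,k}.$$
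The two main series are
$$Y(t)=y_{0,k},\qquad\mathbf V(t)=\frac{a_p}{p!}N^{(j-1)/2}\sum_{k\le M}\mathbf y_{p,k}.$$
Note that $Y$ does not depend on $k$. For a series $F$, we write $[t^m]F$ for its coefficients, and
$$\overline F=\sum_{m\le d}b^m[t^m]F.$$
Fix $t_0$ with $|b|<t_0<\alpha^{-1/2}$.

**Lemma 5.1** *For fixed $n$ and all $m\le d$,*
$$\|[t^m]y_{2n,k}\|_2+\|[t^m]\mathbf y_{2n+1,k}\|_2+N^{-1/2}\Big\|[t^m]\sum_k\mathbf y_{2n+1,k}\Big\|_2\le Ct_0^{-m}N^{-n/2}.$$

**Proof:** If $\tau$ and $\tau'$ have overlap $R$, then
$$\mathbf E[\Phi_{i,k}(t,\tau)\Phi_{i,k}(t',\tau')]=R^i\psi_i(tt'R^2)\,\psi_0(tt'R^2)^{M-1},\qquad\psi_i(z)=\sum_m\frac{(i+2m)!}{4^mm!^2}z^m.$$
Here $\psi_0=(1-z)^{-1/2}$, and the coefficients of $\psi_i$ are bounded by those of $2^ii!(1-z)^{-i-1}$. Hence the coefficient of $z^m$ in $\psi_i\psi_0^{M-1}$ is at most $C(M/2+i+1+m)^m/m!$.

Multiply this by $\mathbf ER^{2n+2m}$ when $i=2n$, and by $N\mathbf ER^{2n+2m+2}$ when $i=2n+1$. By (3), the squares of the first two norms are at most $C(m+1)^{n+1}(\alpha+o(1))^mN^{-n}$, uniformly in $m\le d$.

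Finally, $h_{2n+1}$ is odd in $x$ and $h_0$ is even. So the coefficients of $\mathbf y_{2n+1,k}$ are orthogonal for distinct $k$, which gives the third bound. □

Let $\Gamma(z)=\frac{\alpha a_p^2}{2^jj!}(1-\alpha z)^{-j-1}$, so that $v=\Gamma(b^2)$. Write $Y_l=Y(t_l)$, $\mathbf V_l=\mathbf V(t_l)$ and $\Pi_n=\prod_{l<l'\le n}(1-\alpha t_lt_{l'})^{-1/2}$.

**Lemma 5.2** *The following limits hold coefficient by coefficient:*
$$\mathbf E[Y_1\cdots Y_n]\to\Pi_n,\qquad\mathbf E[(\mathbf V_1\cdot\mathbf V_2)Y_3\cdots Y_n]\to\Gamma(t_1t_2)\Pi_n,\tag{8}$$
$$\mathbf E[(\mathbf V_1\cdot\mathbf V_2)(\mathbf V_3\cdot\mathbf V_4)]\to\Gamma(t_1t_2)\Gamma(t_3t_4)\Pi_4,\tag{9}$$
$$\mathbf E[LY(t)]\to(1-\alpha bt)^{-1/2},\qquad N^{(j-1)/2}\mathbf E[\mathbf L\cdot\mathbf V(t)]\to\Gamma(bt)(1-\alpha bt)^{-1/2}.\tag{10}$$

**Proof:** Take independent $\tau^1,\dots,\tau^n$ and let $\zeta_{l,l'}=N^{1/2}R_{l,l'}$. With further formal variables $w_l$, consider the average over one pattern
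$$\Psi=\mathbf E_x\prod_{l\le n}\big(h_0+N^{(p-2)/4}w_lh_p\big)(t_l,x\cdot\tau^l).$$
A term whose $l$-th factor is $\mathrm{He}_{d_l}$ equals a polynomial in $\zeta$ times $N^{-\sum c_l/4}$. Here $c_l=d_l$ if the factor comes from $h_0$, and $c_l=d_l-p+2$ if it comes from $h_p$. Each nonconstant factor has $c_l\in\{2,4,\dots\}$, and a term with exactly one such factor vanishes. Therefore, coefficient by coefficient,
$$\Psi=1+\frac\Theta N+O(N^{-3/2}),\qquad\Theta=\sum_{l<l'}\Big(\frac{t_lt_{l'}}2\zeta_{l,l'}^2+p!\,w_lw_{l'}\zeta_{l,l'}^p\Big),$$
with errors polynomial in $\zeta$. In the limit we may thus replace $\Psi^M$ by $e^{\alpha\Theta}$, and the $\zeta_{l,l'}$ by independent standard Gaussian variables.

A factor $Y_l$ corresponds to setting $w_l=0$. A factor $\mathbf V_1\cdot\mathbf V_2$ corresponds to multiplying by $(a_p/p!)^2\zeta_{1,2}$ and extracting the coefficient of $w_1w_2$. Gaussian integration gives (8). In (9) there are three pairings of the $w_l$, and the two pairings other than $\{12\},\{34\}$ contribute zero by parity.

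For (10), let $R$ be the overlap of $\sigma$ and $\tau$, and note that
$$\mathbf E_x[U(x\cdot\sigma)h_n(t,x\cdot\tau)]=\sum_m\frac{t^m}{2^mm!}a_{n+2m}R^{n+2m}.$$
The two limits are consequently $\mathbf Ee^{\alpha bt\xi^2/2}$ and $\frac{\alpha a_p^2}{p!}\mathbf E[\xi^{p+1}e^{\alpha bt\xi^2/2}]$. □

**Proposition 5.3**

1. *$\overline Y$ converges in law to an almost surely positive variable.*
2. *$|\overline{\mathbf V}|^2-v\overline Y^2\to0$ in probability.*
3. *$L\mathbf 1_\Omega-\overline Y$ and $N^{(j-1)/2}\mathbf L\mathbf 1_\Omega-\overline{\mathbf V}$ tend to zero in $L^2$.*

**Proof:** By Lemma 5.1, the terms of index $m>D$ in $\overline Y$ and $\overline{\mathbf V}$ have total $L^2$ norm at most $C(|b|/t_0)^D$, uniformly in $N$. We may thus work with a fixed $D$ and let $D\to\infty$ afterwards.

*1.* With independent standard Gaussian $\xi_n$, let
$$\mathcal Y(t)=\exp\sum_{n\ge1}\Big(\frac{(\sqrt\alpha\,t)^n}{\sqrt{2n}}\xi_n-\frac{(\alpha t^2)^n}{4n}\Big),\qquad|t|<\alpha^{-1/2}.$$
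Then $\mathbf E\prod_{l\le n}\mathcal Y(t_l)=\Pi_n$. Since $Y(0)=1$, the coefficients of the formal logarithm of $Y$ are polynomials in those of $Y$. By (8), their joint moments converge to those of the Gaussian coefficients of $\log\mathcal Y$. They therefore converge jointly in law, and so do the coefficients of $Y$. Hence $\overline Y$ converges in law to $\mathcal Y(b)>0$.

*2.* Let $\Xi(t_1,t_2)=\mathbf V_1\cdot\mathbf V_2-\Gamma(t_1t_2)Y_1Y_2$. By (8) and (9), $\mathbf E[\Xi(t_1,t_2)\Xi(t_3,t_4)]\to0$, so every coefficient of $\Xi$ tends to zero in $L^2$. The series of $\Gamma$ converges absolutely at $b^2$. Together with the tail bound above, this lets us sum at $t_1=t_2=b$, with a uniformly small remainder in $L^1$.

*3.* Write $\mathbf L'=N^{(j-1)/2}\mathbf L$ and $\mathbf F=\sum_{m\le D}b^m[t^m]\mathbf V$. Then
$$\mathbf E|\mathbf L'\mathbf 1_\Omega-\mathbf F|^2=\mathbf E[\mathbf 1_\Omega|\mathbf L'|^2]-2\mathbf E[\mathbf L'\cdot\mathbf F]+\mathbf E|\mathbf F|^2+2\mathbf E[\mathbf 1_{\Omega^c}\mathbf L'\cdot\mathbf F].$$
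Since $|\mathbf L|\le N^{1/2}L$, the last term is at most $2N^{j/2}\mathbf P^*(\Omega^c)^{1/2}(\mathbf E^*|\mathbf F|^2)^{1/2}$. For fixed $D$ we have $|\mathbf F|\le N^C(1+\max_k|x_k|)^C$, and each pattern has density at most $B$ under $\mathbf P^*$. So this term is negligible.

Write $\Gamma(z)(1-\alpha z)^{-1/2}=\sum_m\gamma_mz^m$. By (8) and (10), both $\mathbf E|\mathbf F|^2$ and $\mathbf E[\mathbf L'\cdot\mathbf F]$ tend to $\sum_{m\le D}\gamma_mb^{2m}$. Proposition 4.1 now gives
$$\limsup_N\mathbf E|\mathbf L'\mathbf 1_\Omega-\mathbf F|^2\le\sum_{m>D}\gamma_mb^{2m},$$
which tends to zero as $D\to\infty$. The proof for $L$ is the same, with $\Gamma$ replaced by $1$. □

Items 1 and 3 show that $\mathbf P(\Omega\cap\{L>0\})\to1$. Consequently, in probability,
$$N^{(j-1)/2}\mathbf m-\overline{\mathbf V}/\overline Y\to0,\qquad N^{j-1}|\mathbf m|^2\to v.\tag{11}$$

## 6 Summation of the expansion

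The aim of this section is the following result.

**Proposition 6.1** *We have $|\overline{\mathbf V}-N^{(j-1)/2}\,\overline Y\hat{\mathbf m}|\to0$ in probability.*

It rests on an exact identity. Set
$$A(t)=(1+t)\big(1+\tfrac MNt\big)I-tX^TX,\qquad\mathcal D_n=n(1+2t)-1+2t(1+t)\partial_t.$$
Terms with a negative index are understood to be zero.

**Lemma 6.2** *For $n\ge1$, as formal power series,*
$$A(t)\mathbf y_{n,k}=n\,y_{n-1,k}\,x_k-\frac{1+t}N\big(n(n-1)\mathbf y_{n-2,k}+\mathcal D_n\mathbf y_{n,k}\big),\tag{12}$$
$$x_k\cdot\mathbf y_{n,k}=(1+t)y_{n+1,k}+n\,y_{n-1,k}.\tag{13}$$

**Proof:** Let a prime denote $\partial_x$. The Hermite relations give
$$xh_n=(1+t)h_{n+1}+nh_{n-1},\qquad h_n'=th_{n+1}+nh_{n-1},\qquad2\partial_th_n=h_{n+2}.$$
The first of these proves (13). Combining them, we get
$$(1+t)h_n'=txh_n+nh_{n-1},\qquad xh_n'=(t+1+\mathcal D_n)h_n+n(n-1)h_{n-2}.$$
Hence, for the Euclidean gradient in $\tau$,
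$$(1+t)\nabla\Phi_{n,k}=tX^TX\tau\,\Phi_{n,k}+nx_k\Phi_{n-1,k},$$
$$\tau\cdot\nabla\Phi_{n,k}=(tM+1+\mathcal D_n)\Phi_{n,k}+n(n-1)\Phi_{n-2,k}.$$
Insert these in the integration by parts formula on the sphere,
$$(N-1)\mathrm{Av}[\tau\Phi]=\mathrm{Av}[N\nabla\Phi-\tau(\tau\cdot\nabla\Phi)],$$
and multiply by $(1+t)/N$. This is (12). □

**Proof of Proposition 6.1:**

*Step 1: evaluation at $t=b$.* An eigenvalue $e$ of $X^TX$ gives the eigenvalue
$$\chi(e)=1+\tfrac MNb^2-b\big(e-1-\tfrac MN\big)$$
of $A(b)$. On $[(1-\sqrt\alpha)^2,(1+\sqrt\alpha)^2]$ we have $\chi\ge(1-\sqrt\lambda)^2-o(1)$. If $M<N$, we also have $\chi(0)\ge\min(1,(1+b)^2)$.

Fix a small $\eta$ and let $\mathcal E=\mathcal E_\eta$. On $\mathcal E$, the matrices $X$ and $K=A(b)^{-1}$ have bounded operator norms. We write $\mathcal O(N^{-a})$ for a variable $F$ with $\|\mathbf 1_{\mathcal E}F\|_2\le CN^{-a}$, uniformly in $k$.

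By Lemma 5.1, $\overline y_{2n,k}$ and $\overline{\mathbf y}_{2n+1,k}$ are $\mathcal O(N^{-n/2})$, while $\sum_k\overline{\mathbf y}_{2n+1,k}=\mathcal O(N^{(1-n)/2})$. The operator $(1+t)\mathcal D_{2n+1}$ does not lower the degree in $t$, and it multiplies the $m$-th coefficient by factors of size $O(m+1)$. So it preserves these bounds.

Truncate (12) at degree $d$ and set $t=b$. The boundary terms involve only coefficients of index $d-1$ and $d$, and are negligible by Lemma 5.1. We obtain
$$\overline{\mathbf y}_{2n+1,k}=(2n+1)\overline y_{2n,k}Kx_k-\frac{(1+b)(2n+1)2n}NK\overline{\mathbf y}_{2n-1,k}+K\mathbf e_{n,k},\tag{14}$$
where $\mathbf e_{n,k}=\mathcal O(N^{-1-n/2})$ and $\sum_k\mathbf e_{n,k}=\mathcal O(N^{-(n+1)/2})$. Similarly, (13) holds for the truncated series at $t=b$, up to a negligible error.

*Step 2: the Hermite recursion.* For $n\ge1$, (14) at index $n-1$ gives
$$\overline{\mathbf y}_{2n-1,k}=(2n-1)\overline y_{2n-2,k}Kx_k+\mathcal O(N^{-n/2}).$$
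Substitute this in (14), take the scalar product with $x_k$, and use (13). With
$$T_{n,k}=\frac{\overline y_{2n,k}}{(2n-1)!!},\qquad s_k=\frac{2|Kx_k|^2}N,$$
the result is
$$T_{0,k}=\overline Y,\qquad T_{n+1,k}=\delta_kT_{n,k}-ns_kT_{n-1,k}+\mathcal O(N^{-1-n/2})\quad(n\ge0).\tag{15}$$
Without the error term, this is the recursion satisfied by the polynomials $P_n(\delta,s)=s^{n/2}\mathrm{He}_n(\delta/s^{1/2})$ at $(\delta_k,s_k)$.

*Step 3: the leverage scores.* On $\mathcal E$, for $i=1,2$, the number $x_k\cdot K^ix_k$ is the $k$-th diagonal entry of
$$F_i\begin{pmatrix}0&X\\X^T&0\end{pmatrix}.$$
Here $F_i$ is an even function with $F_i(0)=0$, equal to $y^2/\chi(y^2)^i$ at the singular values $y$ allowed by $\mathcal E$. We choose it bounded and Lipschitz, uniformly in $N$.

A Lipschitz function acts on symmetric matrices as a Lipschitz map for the Hilbert–Schmidt norm. These diagonal entries are therefore $CN^{-1/2}$-Lipschitz functions of the Gaussian array $g$. By Gaussian concentration, they are sub-Gaussian at scale $N^{-1/2}$ around means $\mu_{i,N}$ which do not depend on $k$.

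By (15), $\delta_1\overline Y=T_{1,1}+\mathcal O(N^{-1})=\mathcal O(N^{-1/2})$. Since $1/\overline Y$ is tight, so is $N^{1/2}\delta_1$. This forces $\mu_{1,N}=1+O(N^{-1/2})$.

The Marchenko–Pastur law gives, with $\beta=b\sqrt\alpha$,
$$\mu_{2,N}\to\frac2\pi\int_0^\pi\frac{\sin^2\vartheta\,d\vartheta}{(1-2\beta\cos\vartheta+\beta^2)^2}=\frac1{1-\lambda}.$$
The last equality is Parseval's identity for $\sum_{n\ge0}\beta^n\sin(n+1)\vartheta$.

We conclude that $\mathbf 1_{\mathcal E}N^{1/2}\delta_k$ has bounded moments of every order, and that $\max_k|\delta_k|\le N^{-1/2}\log N$ with probability tending to one. Also, $N\max_k|s_k-s|\to0$ in probability.

*Step 4: conclusion.* Let $r_{n,k}=T_{n,k}-\overline YP_n(\delta_k,s_k)$. These variables satisfy the recursion (15), with $r_{0,k}=0$. Using the bound on $\max_k|\delta_k|$, and $s_k\le C/N$ on $\mathcal E$, induction on $n$ gives
$$\Big(\sum_kr_{n,k}^2\Big)^{1/2}=O_{\mathbf P}\big(N^{-n/2}\log^nN\big).$$
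Moreover, Step 3 shows that on $\mathcal E$,
$$\sum_k\big(P_j(\delta_k,s_k)-P_j(\delta_k,s)\big)^2\le CN^{-j}\max_k|Ns_k-Ns|^2\sum_k\big(1+|N^{1/2}\delta_k|^{2j}\big)=o_{\mathbf P}(N^{1-j}).$$
So the vectors $(T_{j,k})_k$ and $(\overline YP_j(\delta_k,s))_k$ are at Euclidean distance $o_{\mathbf P}(N^{(1-j)/2})$.

Finally, summing (14) over $k$ with $n=j$ gives
$$\sum_k\overline{\mathbf y}_{p,k}=p!!\,KX^T(T_{j,k})_{k\le M}+\mathcal O(N^{-j/2}).$$
The operator $KX^T$ is bounded on $\mathcal E$. Multiplying by $a_pN^{(j-1)/2}/p!$ proves the proposition. □

## 7 Proof of Theorem 1.1

The assertions on $\alpha_c$ and $\lambda$ follow from Lemma 3.2. By (11) and Proposition 6.1,
$$N^{(j-1)/2}|\mathbf m-\hat{\mathbf m}|\to0,\qquad N^{j-1}|\hat{\mathbf m}|^2\to v>0\tag{16}$$
in probability. This proves item 2.

For item 1, define
$$\mathbf z=N^{1/2}|x_1|\,\frac{\hat{\mathbf m}}{|\hat{\mathbf m}|}$$
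if $\hat{\mathbf m}\ne0$, and $\mathbf z=N^{1/2}x_1$ otherwise. If an orthogonal matrix $O$ is applied to all the patterns, (2) shows that $\mathbf z$ becomes $O\mathbf z$. Hence the law of $\mathbf z$ is rotation invariant. Since $|\mathbf z|^2$ has the $\chi^2_N$ distribution, $\mathbf z$ is exactly a standard Gaussian vector.

Let $\Delta=N^{j/2}\mathbf m-v^{1/2}\mathbf z$. By (16) and $|x_1|\to1$, we have $|\Delta|^2/N\to0$ in probability. The coordinates of $\Delta$ are exchangeable, so by concavity
$$\mathbf E[\Delta_i^2\wedge1]\le\mathbf E\big[(|\Delta|^2/N)\wedge1\big]\to0.$$
This proves item 1. □

## 8 Proof of Theorem 1.2

We may now assume that $B^{-1}\le U\le B$.

*Step 1: below the threshold.* If $0<\alpha<\alpha_c$, Proposition 5.3 shows that $\log L$ is tight. Since $|\log L|\le CN$, we get $\mathbf E\log L=o(N)$. By Theorem 1.1, $\mathbf E\langle\sigma_1\rangle^2_{\lfloor\beta N\rfloor}\to0$ for every $\beta\in(0,\alpha]$. Dominated convergence in $\beta$ gives the second limit.

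*Step 2: the free energy above the threshold.* Let $\alpha>\alpha_c$. Along a subsequence, $\mathbf E^*\log L\ge2\gamma N$ for some $\gamma>0$. The bounded differences inequality, applied given $\sigma^*$, yields $\mathbf P^*(L\le e^{\gamma N})\le e^{-2cN}$. Hence
$$\mathbf P(L>e^{-cN})\le e^{cN}\mathbf P^*(L\le e^{\gamma N})+e^{-\gamma N}\to0.$$
Since $\mathbf E\log^+L\le1$, it follows that $\mathbf E\log L\le-cN/2$ along this subsequence.

*Step 3: the magnetization above the threshold.* Given the first $k$ patterns, the ratio $L_{k+1}/L_k=\langle U(x_{k+1}\cdot\sigma)\rangle_k$ has mean $1$ and variance
$$\langle\phi(R_{1,2})-1\rangle_k\le C\langle R_{1,2}^2\rangle_k.$$
For $y\ge1/B$ we have $\log y\ge y-1-B^2(y-1)^2/2$. So Step 2 implies that, along the subsequence,
$$\frac1N\sum_{k<M}\mathbf E\langle R_{1,2}^2\rangle_k\ge c.\tag{17}$$
One more pattern converts this overlap into magnetization. By symmetry among sites and the positivity (6),
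$$\mathbf E\langle\sigma_1\rangle_{k+1}^2\ge\frac{\mathbf E|\langle\sigma U(x_{k+1}\cdot\sigma)\rangle_k|^2}{B^2N}=\frac{\mathbf E\langle R_{1,2}\phi(R_{1,2})\rangle_k}{B^2}\ge\frac{a_p^2}{B^2p!}\mathbf E\langle R_{1,2}^{p+1}\rangle_k.$$
As $p+1$ is even, Jensen's inequality and (17) complete the proof. □
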